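# Approximating Smallest Minimal Supports for the Weighted Uncovered Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimal support explains the victory of a candidate by a part of the tournament that already forces it. Contet, Grandi, and Mengin computed smallest minimal supports for five tournament solutions and proved the problem NP-complete for a sixth, the weighted uncovered set. We study how well this last case can be approximated, assuming P ≠ NP for the lower bounds. For a large fixed number $n$ of voters, the best polynomial-time ratio is $\ln n-\Theta(\ln\ln n)$, even if the voters submit rankings. With rankings, the problem is polynomial for at most three voters and APX-complete for every larger fixed number. We also find an exact threshold. Fix $g\ge1$, and consider elections with any number $n>2g$ of rankings in which the winner loses at most $g$ votes in each head-to-head. The best polynomial-time ratio on these elections is the root $\rho>1$ of $(\rho-1)e^{\rho}=g$, and it is attained.

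## 1 Introduction

A weighted tournament records, for any two candidates, how many voters prefer one to the other. Many voting rules need nothing else to choose their winners (see Fischer, Hudry, and Niedermeier 2016 for a survey). A voter who doubts the outcome could recompute it from the full record, but a small part of the record is often enough.

Contet, Grandi, and Mengin (2026a) formalized this idea with *minimal supports* (MSs). These are inclusion-minimal sub-tournaments in which a candidate wins however the missing comparisons turn out. Since short certificates are easier to check, they looked for *smallest* MSs (SMSs). They gave polynomial algorithms for the top cycle, the uncovered set, Copeland, Borda, and maximin. For the weighted uncovered set (wUC), their Theorem 9 shows that the problem is NP-complete.

That theorem leaves two questions open. First, it does not say how close to the smallest size an efficient algorithm can get. With $n$ voters and $m$ candidates, the size bounds $n+m-2$ and $(n+1)(m-1)$ of the same paper only give a ratio of order $\min(m,n)$. Second, its reduction needs intransitive voters, since the winner unanimously loses some head-to-heads and is still uncovered. It therefore does not apply to elections with ranked ballots.

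In this paper we address both questions. For $P\ge1$, let $\rho(P)>1$ be defined by

$$(\rho(P)-1)\,e^{\rho(P)}=P .$$

Then $\rho(1)\approx1.278$, $\rho(2)\approx1.463$, $\rho(100)\approx3.636$, and $\rho(P)=\ln P-\ln\ln P+o(1)$. We show that the ratio $\rho(n)$ can always be achieved, and that for large fixed $n$ it is optimal up to an additive $O(\ln\ln n)$ unless P = NP. For Condorcet winners of ranked elections we get an exact answer in terms of the winner's *opposition*, the largest number of votes it loses in a head-to-head. Table 1 lists the results.

| Tournaments | Restriction | Ratio achieved | Ratio excluded |
|---|---|---|---|
| all | fixed $n\ge2$ | $\rho(n)$ | $1+\varepsilon_n$ |
| ranked, rankings given | $n\le3$ | $1$ | – |
| ranked | fixed $n\ge4$ | $\rho(n)$ | $1+\varepsilon_n$ |
| all, or ranked | large fixed $n$ | $\ln n-\ln\ln n+o(1)$ | $\ln n-C\ln\ln n$ |
| ranked | opposition at most a fixed $g\ge1$, with $n>2g$ part of the input | $\rho(g)$ | every constant below $\rho(g)$ |

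*Table 1: Polynomial-time approximation of SMSs for wUC. The last column assumes P ≠ NP. Here $\varepsilon_n>0$ depends on $n$, and $C$ is an absolute constant.*

Section 2 fixes the notation. Section 3 recasts the search for an SMS as a facility location problem. Section 4 proves the results of Table 1. Section 5 describes the explanations that our algorithms produce.

### 1.1 Related Work

Three lines of work are close to ours. The first concerns explanations in tournaments. MSs rest on necessary winners of partial tournaments (Aziz et al. 2015), and are dual to the margin of victory (Brill, Schmidt-Kraepelin, and Suksompong 2020; Döring and Peters 2023). Contet, Grandi, and Mengin (2026b) showed that smallest supports for wUC *losers* can be computed in polynomial time. For wUC winners, we know of no complexity result beyond NP-completeness.

The second concerns covering and facility location. Our algorithm is the greedy method of Hochbaum (1982), stopped at a price threshold. The constant $\rho(2)$ is the lower bound of Guha and Khuller (1999) for metric facility location, and we reuse their iterated reduction from set cover. Equations of the same form appear for relaxed metrics (Fernandes et al. 2015). Our lower bound for fixed $n$ follows the approach of Trevisan (2001) to set cover with small sets. These lower bounds do not transfer directly. In a tournament, one weight determines both the opening and the service cost of a facility, and every facility is also a client. With ranked ballots, the weights must moreover come from linear orders.

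The third asks how many rankings make a voting problem hard (Bachmeier et al. 2019). Three suffice for Kemeny's rule (Peters 2026), while our problem needs four. To encode set systems with few rankings, we borrow ideas from order dimension (Füredi and Kahn 1986).

## 2 Preliminaries

Let $\mathcal C$ be a set of $m\ge2$ candidates. A *partial $n$-weighted tournament* $G=(\mathcal C,\mu)$ gives each ordered pair of distinct candidates a nonnegative integer weight, with $\mu(c,d)+\mu(d,c)\le n$. It is *complete* if equality always holds. It is *ranked* if there are $n$ linear orders on $\mathcal C$ such that, for all $c\neq d$, exactly $\mu(c,d)$ of them place $c$ above $d$.

We fix a candidate $w$, call $V=\mathcal C\setminus\{w\}$ its set of *rivals*, and put $h=\lfloor n/2\rfloor+1$. For complete $G$, we have $w\in\mathrm{wUC}(G)$ if every rival $c$ satisfies

$$\mu(w,c)\ge h\qquad\text{or}\qquad \mu(w,d)>\mu(c,d)\ \text{ for some } d\in V\setminus\{c\}.$$

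This is the form used by Contet, Grandi, and Mengin (2026a, Lemma 7), whose treatment of ties we keep. The *opposition* of $w$ is $\max_{c\in V}\mu(c,w)$.

We write $\mathcal X\subseteq G$ if $\mu_{\mathcal X}\le\mu$ on every pair. A *completion* of $\mathcal X$ is a complete $n$-weighted tournament containing it.

**Definition 1** (after Contet, Grandi, and Mengin 2026a). Let $G$ be complete. A *support* for $w$ is a partial tournament $\mathcal X\subseteq G$ such that $w$ is in the wUC of every completion of $\mathcal X$. Its *size* $|\mathcal X|$ is the sum of its weights. An *MS* is a $\subseteq$-minimal support. An *SMS* is a support of least size, and this size is denoted by $\mathrm{opt}$.

An *$\alpha$-approximation* takes a complete $G$ and $w\in\mathrm{wUC}(G)$, and returns an MS of size at most $\alpha\cdot\mathrm{opt}$. Our polynomial running times are polynomial in $m$ and $\log n$. Our lower bounds for ranked tournaments hold even when the rankings are listed in the input.

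A *set system* $(U,\mathcal S)$ consists of $p$ elements and an indexed family of $q$ sets whose union is $U$. We write $\tau$ for the least size of a cover.

## 3 Minimal Supports and Hubs

This section reduces the choice of a support to the choice of a set of rivals.

### 3.1 MSs for Weighted Tournaments

The following condition appears in Proposition 8 of Contet, Grandi, and Mengin (2026a). We prove the equivalence that we need.

**Lemma 1.** *A partial tournament $\mathcal X\subseteq G$ is a support if and only if every rival $c$ has $\mu_{\mathcal X}(w,c)\ge h$ or has a* witness*, that is, some $d\in V\setminus\{c\}$ with $\mu_{\mathcal X}(w,d)+\mu_{\mathcal X}(d,c)\ge n+1$.*

*Proof.* If $d$ is a witness for $c$, every completion $\mu'$ has $\mu'(c,d)\le n-\mu_{\mathcal X}(d,c)<\mu'(w,d)$. So the condition is sufficient.

If $c$ violates the condition, complete $\mathcal X$ so that $w$ loses all its missing comparisons and $c$ wins all of its own. Then $\mu'(w,c)<h$, and $\mu'(c,d)=n-\mu_{\mathcal X}(d,c)\ge\mu'(w,d)$ for all $d\in V\setminus\{c\}$. Thus $w$ is not a winner of this completion. ∎

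Any support can therefore be pruned to an MS in polynomial time, by lowering each weight in turn as far as possible with binary search.

For a rival $d$, put $a_d=\mu(w,d)$ and $b_d=n+1-a_d$. Once all $a_d$ wins of $w$ over $d$ are displayed, $b_d$ wins of $d$ over $c$ make $d$ a witness for $c$.

**Definition 2.** The *opening cost* of $d\in V$ is $o_d=a_d-1$ if $a_d\ge h$, and $o_d=a_d$ otherwise. We put $o_w=0$. The *service cost* of $c\in V$ by $d\in\mathcal C$ is

$$\kappa(d,c)=\begin{cases}h&\text{if } d=w\text{ and }a_c\ge h,\\ 1&\text{if } d=c\text{ and }a_c\ge h,\\ b_d&\text{if } d\notin\{w,c\}\text{ and }\mu(d,c)\ge b_d,\\ \infty&\text{otherwise.}\end{cases}$$

We say that $d$ *serves* $c$ if this cost is finite. For a set $D\subseteq V$, whose members we call *hubs*, let

$$o(D)=\sum_{d\in D}o_d,\qquad \kappa_D(c)=\min_{d\in D\cup\{w\}}\kappa(d,c),\qquad \mathrm{cost}(D)=o(D)+\sum_{c\in V}\kappa_D(c).$$

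A hub with $a_d\geq h$ pays one unit of $a_d$ as its own service cost. With this convention, *every service cost is at least 1*.

**Lemma 2.** *Let $G$ be complete. In polynomial time one can turn (i) a set $D$ of finite cost into a support of size $\mathrm{cost}(D)$, and (ii) a support $\mathcal X$ into a set $D$ with $\mathrm{cost}(D)\le|\mathcal X|$. Hence $w\in\mathrm{wUC}(G)$ if and only if some $D$ has finite cost, and then $\mathrm{opt}=\min_D\mathrm{cost}(D)$.*

*Proof.* (i) Let each rival choose a cheapest server in $D\cup\{w\}$, choosing itself whenever it can. Keep weight $a_d$ on $(w,d)$ for each hub $d$. Keep weight $h$ on $(w,c)$ if $c$ chose $w$, and weight $b_d$ on $(d,c)$ if $c$ chose a hub $d\ne c$. This is a support by Lemma 1, and its size is $\mathrm{cost}(D)$.

(ii) Call $c$ *direct* if $\mu_{\mathcal X}(w,c)\ge h$. Fix a witness for each other rival, and let $D$ be the set of these witnesses. Suppose that $d$ is the chosen witness of $k\ge1$ rivals, and let $y=\mu_{\mathcal X}(w,d)\le a_d$. Then $d$ serves these rivals. The weight of $\mathcal X$ on $(w,d)$ and on the $k$ pairs from $d$ to them is at least

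$$y+k(n+1-y)\ge a_d+kb_d .$$

This pays for opening $d$, for serving the $k$ rivals, and for serving $d$ itself if it is direct. A direct rival $c\notin D$ is paid for by the weight on $(w,c)$. No pair is charged twice. ∎

**Example 1.** Take the three rankings $w\succ c_1\succ c_2\succ c_3$, $\;c_2\succ w\succ c_3\succ c_1$, and $c_3\succ w\succ c_2\succ c_1$. The empty hub set displays a majority against each rival, which is an MS of size 6. The hub set $\{c_1\}$ gives an MS of size 5, with weight 3 on $(w,c_1)$ and weight 1 on each of $(c_1,c_2)$ and $(c_1,c_3)$.

### 3.2 MSs for Ranked Tournaments

Transitivity restricts the hubs that are worth opening.

**Lemma 3.** *Given a ranked tournament $G$ with $n\ge2$ voters and $w\in\mathrm{wUC}(G)$, some optimal hub set has no hub with $a_d\le1$ and at most $n$ hubs with $a_d=n$.*

*Proof.* Take an optimal $D$. A hub with $a_d=0$ serves nobody. Suppose that a hub $d_1$ with $a_{d_1}=1$ serves $c$. The service cost is $n$, and all voters rank $d_1$ above $c$. Since $h\ge2$, the hub $d_1$ must be served by another hub $d_2$. Repeat this step while the current hub has $a_{d_i}=1$.

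These hubs climb in every ranking, so we reach a hub $d_j$ with $a_{d_j}\ge2$. All voters rank $d_{j-1}$ above $c$, and at least $b_{d_j}\geq 1$ of them rank $d_j$ above $d_{j-1}$. Hence $d_j\neq c$, and $d_j$ serves $c$ at cost $b_{d_j}<n$. All hubs with $a_d\le1$ can thus be dropped.

Among the hubs with $a_d=n$, keep only each voter's favourite. Every dropped hub, and every rival that it served, lies below a kept hub in some ranking. It is therefore still served at cost 1. ∎

## 4 Approximating SMSs

We first treat arbitrary winners, then winners with bounded opposition, and finally electorates of fixed size. Proofs that are omitted or sketched are given in full in the Appendix.

### 4.1 Arbitrary Winners

Both approximation algorithms use one greedy procedure, which may leave a rival unserved for a penalty of $P+1$.

**Lemma 4.** *Let $P\ge1$ be an integer, and allow any nonnegative integer opening costs on $V$ in Definition 2. In polynomial time one can find $D\subseteq V$ such that, for all $D^*\subseteq V$,*

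$$o(D)+\sum_{c\in V}\min\{\kappa_D(c),P+1\}\le\rho(P)\,\mathrm{cost}(D^*).$$

*Proof.* Start with $R=V$ and $D=\emptyset$. While $R\neq\emptyset$, choose $d\in\mathcal C$ and a nonempty $K\subseteq R$ minimizing

$$\frac{o_d+\sum_{c\in K}\kappa(d,c)}{|K|}.$$

For each $d$, it suffices to try the prefixes of $R$ sorted by $\kappa(d,\cdot)$. If the minimum exceeds $P+1$, give each member of $R$ the price $P+1$ and stop. Otherwise give each member of $K$ this minimum as its price, remove $K$ from $R$, and add $d$ to $D$ unless $d=w$. The left-hand side of the claim is at most the sum of the prices.

We may assume that $D^*$ has finite cost. Write $N=|V|$ and $\mathrm{cost}(D^*)=N+E$, where $E\ge0$. At any step, group the members of $R$ by their cheapest server in $D^*\cup\{w\}$. Each rival outside $R$ contributes at least 1 to $\mathrm{cost}(D^*)$. So opening these servers and serving $R$ costs at most $|R|+E$, and some group has ratio at most $1+E/|R|$.

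Number the rivals in the reverse of the order in which they were priced. When rival $j$ was priced we had $|R|\ge j$, so its price is at most $1+\min\{P,E/j\}$. Put $\rho=\rho(P)$ and $\lambda=\rho-1$, so that $\ln(P/\lambda)=\rho$. Then

$$\sum_{j=1}^N\min\{P,E/j\}\le\lambda N+\int_\lambda^P\bigl|\{j\geq 1:E/j\ge y\}\bigr|\,dy\le\lambda N+\int_\lambda^P\frac Ey\,dy=\lambda N+\rho E .$$

The prices therefore sum to at most $\rho(N+E)$. ∎

**Theorem 5.** *Given a complete $n$-weighted tournament $G$ and $w\in\mathrm{wUC}(G)$, an MS of size at most $\rho(n)\cdot\mathrm{opt}$ can be computed in polynomial time.*

*Proof.* Apply Lemma 4 with $P=n$. Since $w$ is a winner, every rival $c$ has a server $d\in\mathcal C$. In each of the three finite cases of Definition 2, $o_d+\kappa(d,c)\le n+1$. Opening a server for each unserved rival thus costs no more than the penalties. Apply Lemma 2 and prune. ∎

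### 4.2 Winners with Bounded Opposition

Suppose that $w$ has opposition at most $g$ and that $n>2g$. Every rival $d$ then has $a_d\ge n-g\ge h$ and $b_d\le g+1$. We show that a few hubs bring the penalty down from $n+1$ to $g+1$.

A set of vertices of a tournament is *dominating* if every other vertex is beaten by one of its members. We use two known results.

- The majority tournament of $2k-1$ linear orders, for $k\ge2$, has a dominating set of size $O(k\log k)$ (Alon et al. 2006).
- Every profile of linear orders has a set $B$ of at most six candidates such that, for each $c\notin B$, fewer than half of the voters rank $c$ above all of $B$ (Charikar et al. 2025).

**Lemma 6.** *Given $g\ge1$, a complete tournament with $n>2g$ voters, and a candidate $w$ with opposition at most $g$, let $B\subseteq V$ be a smallest set with $\kappa_B(c)\le g+1$ for all $c\in V$. Such a set exists, and $|B|\le\log_2m$. If the tournament is ranked, then $|B|=O(g\log(g+1))$. If moreover $n\ge12g$, then $|B|\le6$.*

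*Proof.* Every hub serves itself at cost 1. So it suffices that each rival $c\notin B$ has some $d\in B$ with $\mu(d,c)\ge g+1$.

For the first bound, orient each pair of rivals by majority, breaking ties arbitrarily. Each arc has weight at least $n/2>g$. Repeatedly pick a vertex that beats at least half of the other remaining vertices, and delete it together with those it beats. This yields a dominating set of size at most $\log_2m$.

For the second bound, apply the result of Alon et al. to any $2g+1$ of the rankings, restricted to $V$.

For the third, apply the result of Charikar et al. to all the rankings, restricted to $V$. For $c\notin B$, more than $n/2$ voters rank some member of $B$ above $c$. Hence some $d\in B$ has $\mu(d,c)>n/12\ge g$. ∎

We can now give the exact threshold.

**Theorem 7.** *Fix an integer $g\ge1$. Consider ranked tournaments with any number $n>2g$ of voters in which $w$ has opposition at most $g$.*

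1. *There is a polynomial-time $\rho(g)$-approximation. On instances with $n\ge12g$, the degree of the polynomial does not depend on $g$.*
2. *Unless P = NP, there is no polynomial-time $\alpha$-approximation for any constant $\alpha<\rho(g)$, even if all but $g$ voters rank $w$ first.*

*Proof.* Write $\rho=\rho(g)$ and $\lambda=\rho-1$, and note that $\lambda>1/4$.

**Part 1.** Find the set $B$ of Lemma 6 by exhaustive search. We absorb its cost by partial enumeration, a standard device (see, e.g., Khuller, Moss, and Naor 1999).

For each $D_0\subseteq V$ with $|D_0|\le8|B|$, set the opening costs of $D_0$ to zero and apply Lemma 4 with $P=g$, obtaining a set $D_1$. Among all the sets $D_0$ and $D_0\cup D_1\cup B$, take the cheapest under the true costs, and turn it into an MS. This takes time $m^{O(|B|+1)}\,\mathrm{poly}(\log n)$.

Let $D^*$ be optimal. If $|D^*|\le8|B|$, the output is optimal. Otherwise consider $D_0\subseteq D^*$ with $|D_0|=8|B|$. All opening costs of rivals lie between $n-g-1\ge(n-1)/2$ and $n-1$. Hence $o(B)\le o(D_0)/4\le\lambda\,o(D_0)$. Since $B$ serves every rival at cost at most $g+1$, Lemma 4 gives

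$$\mathrm{cost}(D_0\cup D_1\cup B)\le o(D_0)+o(B)+\rho\bigl(\mathrm{opt}-o(D_0)\bigr)\le\rho\cdot\mathrm{opt}.$$

**Part 2.** For every $\varepsilon>0$, it is NP-hard to approximate set cover within $(1-\varepsilon)\ln p$ (Dinur and Steurer 2014). We show that an $\alpha$-approximation would achieve such a ratio.

Since $\alpha(1+\lambda)<\rho^2$, we can fix a rational $\nu=\nu_1/\nu_2\ge\lambda$ with $\nu_1,\nu_2$ positive integers, a positive integer $k_0$, and $\delta>0$ such that

$$\alpha(1+\nu)(1+1/k_0)\le\rho^2-\lambda\delta. \tag{1}$$

*The election.* Let $(U,\mathcal S)$ have a cover of size at most $k$, where $k_0\le k\le q$. Put $J=q+1+2g$, $\;n=\nu_1pJ+1$, and $M=\nu_2kJ$. Then $n>p+2g$ and $(n-1)k=\nu Mp$.

The candidates are $w$, a candidate $z$, the sets of $\mathcal S$, and $M$ copies of each element. The voters are as follows, with arbitrary orders inside each block.

- For each $x\in U$, one voter ranks $w\succ$ copies of the other elements $\succ$ sets containing $x\succ$ copies of $x\succ z\succ$ other sets.
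- Exactly $g$ voters rank all copies $\succ w\succ z\succ$ all sets.
- The remaining voters rank $w\succ$ all copies $\succ z\succ$ all sets.

We have $a_z=a_S=n$ for each set $S$, and $a_c=n-g$ for each copy $c$. The hub $z$ serves itself and all sets at cost 1, and it serves no copy. If $c$ is a copy of $x$, then $\mu(S,c)$ is 1 when $x\in S$ and 0 otherwise. So the copies served by $S$ are exactly those of its elements, at cost 1. Opening $z$ and a smallest cover gives

$$\mathrm{opt}\le(n-1)(k+1)+Mp+q+1\le Mp\,(1+\nu)(1+1/k). \tag{2}$$

*One round.* Run the $\alpha$-approximation and convert its output into a hub set $D$ by Lemma 2. Suppose that $D$ contains $\beta k$ sets, and that they leave $\gamma p$ elements uncovered.

Consider a copy of an uncovered element. It is served by $w$ at cost $h\ge g+1$, or by another copy at cost $g+1$, or by itself. In the last case its opening and service costs add up to $n-g\ge g+1$. Therefore

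$$\mathrm{cost}(D)\ge(n-1)\beta k+Mp+g\gamma Mp\ge Mp\,(\lambda\beta+1+g\gamma).$$

Combine this with (1) and (2), and use $g=\lambda e^\rho$ and $\rho^2-1=\lambda(\rho+1)$. We obtain

$$\beta+e^\rho\gamma\le\rho+1-\delta .$$

In particular $\beta\le\rho+1$. If $\gamma>0$, then $e^\rho\gamma\ge1+\rho+\ln\gamma$. With $\delta'=\delta/(\rho+1)$, this gives

$$\ln(1/\gamma)\ge\beta+\delta\ge(1+\delta')\beta. \tag{3}$$

*Iteration.* Keep the chosen sets and repeat on the uncovered elements, with the same $k$. By (3), every round makes progress. Over all rounds but the last, the values $\ln(1/\gamma)$ sum to at most $\ln p$, where $p$ is the original number of elements. The final cover thus has size at most

$$k\left(\frac{\ln p}{1+\delta'}+\rho+1\right).$$

Covers with fewer than $k_0$ sets can be found exhaustively. If there is none, try every $k$ from $k_0$ to $q$, abandoning a run when a round makes no progress. The run with $k=\tau$ achieves the ratio $(1-\varepsilon)\ln p$ for some fixed $\varepsilon>0$ and all large $p$. Instances with bounded $p$ can be solved exactly. ∎

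In particular, a ratio of $1.278$ is out of reach, unless P = NP, even when only one voter does not rank $w$ first.

Part 1 uses the rankings only to bound $|B|$. On arbitrary weighted tournaments with opposition at most $g$ and $n>2g$, the same algorithm achieves $\rho(g)$ in time $m^{O(\log m)}\,\mathrm{poly}(\log n)$. The next result is an obstacle to making this polynomial.

**Proposition 8.** *Unless FPT = W[1], no polynomial-time algorithm achieves a constant ratio on arbitrary weighted tournaments with $n$ part of the input, even if $w$ has opposition 0.*

### 4.3 A Fixed Number of Voters

The reduction above spends one voter on each element. When $n$ is fixed, each ranking must carry information about many elements.

**Definition 3.** A *$t$-encoding* of $(U,\mathcal S)$ is a sequence of lists $L_1,\dots,L_r$, each a linear order on a subfamily of $\mathcal S$, such that:

- (a) every set occurs in exactly $t$ lists, one of which is $L_1$;
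- (b) whenever $x\notin S$, some list contains $S$ and has no set containing $x$ after $S$.

**Lemma 9.** *Given a set system with a $t$-encoding by $r$ lists, where $t\ge2$, and given $n\ge\max\{r,t+1\}$, one can build $n$ rankings in time polynomial in $n+p+q$ such that $w\in\mathrm{wUC}(G)$ and*

$$\omega\tau\le\mathrm{opt}\le\omega\tau+tp+q+n .$$

*Here $\omega\in\{n-t,n-t+1\}$ depends only on $n$ and $t$. The upper bound is an equality if at least $n$ of the sets are empty.*

*Proof.* Add empty lists until there are $n$ lists. The candidates are $w$, $z$, the sets, and the elements. Voter $i$ starts from $L_i$. Each element is inserted in the gap following the last listed set that contains it, or at the top if there is no such set. The ranking continues with $w$, then $z$, then the unlisted sets. Finally, voter 1 moves $w$ to the top.

We have $a_z=n$, $\;a_S=n-t+1$ for each set $S$, and $a_x=1$ for each element $x$. So $b_S=t$, and all sets have the same opening cost $\omega$. The hub $z$ serves itself and all sets at cost 1, and it serves no element.

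Only the $t$ voters who list $S$ can rank it above an element $x$. All of them do so if $x\in S$. By (b), one of them does not if $x\notin S$. Hence $S$ serves $x$ exactly when $x\in S$, and it does so at cost $t$. Opening $z$ and a smallest cover shows that $w$ is a winner and gives the upper bound.

By Lemma 3, some optimal $D$ contains no element. The nonempty sets in $D$ then form a cover. Their opening costs and the service costs of the elements total at least $\omega\tau+tp$. Counting one unit of service for $z$ and for each set adds $q+1$.

If $z\in D$, its opening cost adds $n-1$, which gives equality. If $z\notin D$, each empty set either is a hub or has service cost at least $\min\{t,h\}\ge2$. Each empty set then adds at least one more unit, which proves the last claim. ∎

Because of the term $tp+q$, bounding the size of the sets is not enough to transfer the hardness of set cover. We need hard instances that also have few sets and a short encoding.

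**Theorem 10.** *There is a constant $C$ such that, for every sufficiently large fixed $n$, it is NP-hard to approximate $\mathrm{opt}$ within $\ln n-C\ln\ln n$ on ranked tournaments with $n$ voters.*

*Proof sketch.* From label cover we build set systems for which it is hard to distinguish $\tau\le k$ from $\tau>(\Lambda-2)k$. They have $p\le e^\Lambda\Lambda^{O(1)}k$ and $q\le\Lambda^{O(1)}k$, and they admit a $t$-encoding with $t=\Lambda^{O(1)}$. For a suitable $\Lambda=\ln n-O(\ln\ln n)$, the two bounds of Lemma 9 are close enough to preserve a gap of $\Lambda-3$. ∎

We close with the number of voters at which hardness begins.

**Theorem 11.** *The following hold for $w\in\mathrm{wUC}(G)$.*

1. *Given at most three rankings that induce $G$, an SMS can be computed in time $O(m^6)$.*
2. *For every fixed $n\ge4$, finding an SMS in ranked tournaments is APX-complete.*
3. *For every fixed $n\ge2$, finding an SMS in arbitrary $n$-weighted tournaments is APX-complete.*

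*Proof sketch.* With three voters, Lemma 3 lets us enumerate the hubs with $a_d=3$. What remains splits into three independent covering problems, each solved by scanning one ranking. For Part 2, we give vertex cover on 3-colourable graphs a 3-encoding with four lists. Part 3 applies the reduction of Contet, Grandi, and Mengin (2026a) to cubic graphs. ∎

## 5 Certified Explanations from Hubs

A hub set groups the rivals by the reason why they do not cover $w$. It can be presented with one short paragraph per hub and one line per rival served by $w$. For Example 1, the text could read:

> All three voters prefer $w$ to $c_1$, so $c_1$ does not cover $w$. Each of $c_2$ and $c_3$ loses at least one vote to $c_1$. Both do worse than $w$ against $c_1$, so neither covers $w$.

Approximation affects only the length of such an explanation. Our algorithms always return an MS, which a voter can verify with one inequality of Lemma 1 per rival.

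## 6 Conclusions

Assuming P ≠ NP, SMSs for the weighted uncovered set have approximation threshold $\ln n-\Theta(\ln\ln n)$ for large fixed $n$. For ranked elections with opposition at most a fixed $g\ge1$ and any number $n>2g$ of voters, the threshold is exactly $\rho(g)$. With ranked ballots, hardness starts at four voters.

We have not determined the coefficient of $\ln\ln n$, nor the exact threshold for any fixed $n$ at which the problem is hard. It is also open whether, on ranked tournaments, the ratio $\rho(g)$ can be reached for all $n>2g$ with a running time whose degree is independent of $g$.

# Appendix

## A Proofs for Section 4

### A.1 Proofs for Section 4.2

*Proof of Proposition 8.* For every constant $c$, distinguishing $\tau\le k$ from $\tau>ck$ is W[1]-hard with parameter $k$. This holds already for the closed neighbourhoods of a graph (Chen and Lin 2019). We combine it with the reduction of Downey and Fellows (1995) to domination in tournaments.

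Suppose that a polynomial-time $\alpha$-approximation exists, and put $\ell=\lceil6\alpha\rceil k$. There is a tournament $T$ in which any set of at most $\ell$ vertices is beaten by a common further vertex (Erdős 1963). It can be found in time depending only on $\ell$.

Define a tournament on $V=\{z\}\cup\mathcal S\cup(U\times T)$ as follows.

- The vertex $z$ beats all sets and loses to all pairs.
- A set $S$ beats $(x,v)$ if and only if $x\in S$.
- A pair $(x,v)$ beats $(x',v')$ whenever $v$ beats $v'$ in $T$.
- All other arcs are arbitrary.

A cover together with $z$ is dominating. Conversely, take a dominating set of size at most $\ell$, and choose $v\in T$ beating the second coordinates of all its pairs. Each $(x,v)$ must then be dominated by a set containing $x$. Hence $\tau\le\ell$.

Let $n=|V|$, give every arc weight $n$, and put $\mu(w,c)=n$ for all $c\in V$. A hub costs $n-1$ to open, and it serves exactly itself and the vertices that it beats, at cost 1. If $\tau\le k$, then $\mathrm{opt}\le(n-1)(k+1)+n\le3nk$.

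For any hub set, the hubs and the rivals that no hub serves form a dominating set, and each of them costs at least $n/2$. So $\tau>\ell$ implies $\mathrm{opt}>n\ell/2\ge3\alpha nk$. The approximation distinguishes the two cases in FPT time. ∎

### A.2 Proofs for Section 4.3

A *label cover* instance has a biregular bipartite graph with sides $W_1,W_2$, alphabets $\Sigma_1,\Sigma_2$, and a map $\pi_{uv}:\Sigma_1\to\Sigma_2$ for each edge $uv$ with $u\in W_1$. A labelling satisfies $uv$ if $\pi_{uv}$ maps the label of $u$ to that of $v$.

We use the following consequence of the PCP theorem and parallel repetition (Arora et al. 1998; Raz 1998; see Feige 1998 for the regular form). There is a constant $c_0$ such that, for each fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish satisfiable instances from those in which every labelling satisfies less than a $\delta$ fraction of the edges. This holds with all degrees and alphabet sizes at most $\delta^{-c_0}$.

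*Proof of Theorem 10.* For an integer $\Lambda\ge4$, define

$$\delta=\frac1{4\Lambda^4},\quad Q=\lceil\delta^{-c_0}\rceil,\quad f=Q^2,\quad M=\lceil fe^\Lambda\rceil,\quad K=Q^3M+1,\quad t=2\lceil3(f+1)^2\ln K\rceil .$$

Then $Q$, $f$, and $t$ are $\Lambda^{O(1)}$. Choose the largest $\Lambda$ such that

$$n\ge4\Lambda Q(tM+1). \tag{4}$$

The right-hand side is $e^\Lambda\Lambda^{O(1)}$, so $\Lambda\ge\ln n-O(\ln\ln n)$.

Take a label cover instance as above, and let $k=|W_1|$. We may assume that $k\ge4\Lambda$, since smaller instances have bounded size. Let $\Delta$ be the degree on $W_2$, and identify the neighbours of each $v\in W_2$ with $[\Delta]=\{1,\dots,\Delta\}$.

*The set system.* We use a sampled version of the gadget of Feige (1998), in the two-prover form also found in Cohen-Addad et al. (2019).

A *box* is a product $\prod_{s\in\Sigma_2}I_s$ with $I_s\subseteq[\Delta]$. There are at most $2^f$ boxes. A sequence of $M$ independent uniform points of $[\Delta]^{\Sigma_2}$ misses a given box of density at least $e^{-\Lambda}$ with probability at most $e^{-f}$. By the union bound, some set $H$ of at most $M$ points meets all such boxes. Since $n$ is fixed, we can find $H$ by exhaustive search.

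Let $U=W_2\times H$. For $u\in W_1$ and $\sigma\in\Sigma_1$, define

$$S_{u,\sigma}=\{(v,\varphi): v\text{ is adjacent to }u\text{ and }\varphi(\pi_{uv}(\sigma))=u\}.$$

We have $q\le Qk$ and $p\le MQk$. Each set has at most $QM$ elements, and each element lies in at most $f$ sets.

*Satisfiable instances have $\tau\le k$.* Choose the $k$ sets given by a satisfying labelling. If $v$ has label $s$, then $(v,\varphi)$ lies in the chosen set of the neighbour $\varphi(s)$. In particular, we may reject the instance at once if some element lies in no set.

*The other instances have $\tau>(\Lambda-2)k$.* Suppose that a cover has at most $(\Lambda-2)k$ sets. Let $A_u$ be the set of labels $\sigma$ such that $S_{u,\sigma}$ is in the cover. Let $\ell_v$ be the mean of $|A_u|$ over the neighbours of $v$. By biregularity, the mean of $\ell_v$ is at most $\Lambda-2$. By Markov's inequality, at least a $1/\Lambda$ fraction of $W_2$ has $\ell_v\le\Lambda-1$.

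Fix such a vertex $v$. For $s\in\Sigma_2$, let $J_s$ be the set of neighbours $u$ with $s\in\pi_{uv}(A_u)$, and put $\theta_s=|J_s|/\Delta$. Then $\sum_s\theta_s\le\ell_v\le\Lambda-1$. The element $(v,\varphi)$ is uncovered exactly when $\varphi$ lies in the box $\prod_s([\Delta]\setminus J_s)$. If all $\theta_s$ were at most $1/\Lambda$, this box would have density

$$\prod_s(1-\theta_s)\ge\exp\Bigl(-\sum_s\frac{\theta_s}{1-\theta_s}\Bigr)\ge\exp\Bigl(-\frac{\Lambda}{\Lambda-1}\sum_s\theta_s\Bigr)\ge e^{-\Lambda}.$$

It would then meet $H$, which is impossible for a cover. So some $s$ has $\theta_s>1/\Lambda$, and we give $v$ this label.

At most a $1/(2\Lambda)$ fraction of the neighbours of $v$ have $|A_u|>2\Lambda^2$. Hence at least a $1/(2\Lambda)$ fraction lie in $J_s$ and have $|A_u|\le2\Lambda^2$. Label each $u$ with $A_u\neq\emptyset$ uniformly at random from $A_u$, and label all remaining vertices arbitrarily. The expected fraction of satisfied edges is at least

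$$\frac1\Lambda\cdot\frac1{2\Lambda}\cdot\frac1{2\Lambda^2}=\delta,$$

a contradiction.

*The encoding.* Each set intersects fewer than $K$ others. Colour the sets greedily with $K$ colours so that intersecting sets get different colours.

We need $t/2$ sets of colours, called *palettes*, with the following property. For each colour $i$ and each set $F$ of at most $f$ other colours, some palette contains $i$ and avoids $F$. Since $K>f$, it suffices to treat the at most $K^{f+1}$ pairs $(i,F)$ with $|F|=f$.

Put each colour in each palette independently with probability $1/(f+1)$. One palette works for a given pair with probability at least $1/(e(f+1))$. All $t/2$ palettes fail for that pair with probability at most $K^{-3(f+1)/e}<K^{-(f+1)}$. Suitable palettes therefore exist, and they too can be found by exhaustive search.

Each palette gives two lists containing all the sets. Both begin with the sets whose colour is outside the palette. The other sets follow, in a fixed order in one list and in the reverse order in the other. Condition (a) of Definition 3 holds.

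For (b), let $x\notin S$. The sets containing $x$ have distinct colours, so at most one of them, say $S'$, has the colour of $S$. Take a palette that contains this colour and avoids the colours of the other sets containing $x$. In both of its lists, $S$ follows those other sets. In one of the two, $S$ also follows $S'$, if $S'$ exists.

*The gap.* By (4) we have $t\le n/2$, so Lemma 9 applies with $\omega\ge n/2$. By (4) and $k\ge4\Lambda$,

$$tp+q+n\le Qk(tM+1)+n\le\frac{nk}{2\Lambda}\le\frac{\omega k}\Lambda .$$

Satisfiable instances thus give $\mathrm{opt}\le(1+1/\Lambda)\omega k$, and the others give $\mathrm{opt}>(\Lambda-2)\omega k$. The quotient of these bounds is at least $\Lambda-3\geq\ln n-O(\ln\ln n)$. ∎

*Proof of Theorem 11.* **Part 1.** If $n=1$, then $w$ is ranked first, and the empty hub set has the least possible cost $m-1$. If $n=2$, Lemma 3 shows that it suffices to try all sets of at most two hubs.

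Let $n=3$, so that $h=2$. By Lemma 3, we may enumerate the set $Z$ of hubs with $a_d=3$, where $|Z|\le3$, and assume that all other hubs have $a_d=2$. A hub of the latter kind has opening cost 1. It serves itself at cost 1, and it serves each rival that it beats by a majority at cost 2.

Call a rival *cheap* if it belongs to $Z$ or if some voter ranks a member of $Z$ above it. Cheap rivals have service cost 1. In a solution of finite cost, every other rival contributes exactly 2: either as its service cost or, if it is a hub, as its opening and service costs together. For fixed $Z$, the cost is therefore a constant plus the number of cheap hubs with $a_d=2$.

We may thus open all rivals with $a_d=2$ that are not cheap. Call a rival *pending* if neither $w$ nor a hub opened so far serves it. It remains to serve the pending rivals with as few cheap hubs with $a_d=2$ as possible.

A pending rival $c$ has $a_c\le1$. If $a_c=0$, all voters would rank $c$ above $w$. This would give $\mu(c,d)\ge\mu(w,d)$ for all $d\in V\setminus\{c\}$, contradicting $w\in\mathrm{wUC}(G)$. So exactly one voter ranks $w$ above $c$, and we call this voter the *type* of $c$.

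Let $c$ be pending of type $i$, let $a_d=2$, and let $k$ be the only voter ranking $d$ above $w$. If $k=i$, the other two voters rank $c\succ w\succ d$, so $d$ does not serve $c$. If $k\ne i$, the third voter ranks $c\succ w\succ d$, and hence

$$d\text{ serves }c\iff d\succ_ic\ \text{ and }\ d\succ_kc. \tag{5}$$

A cheap $d$ with $a_d=2$ cannot serve pending rivals $c,c'$ of different types. Indeed, by (5), each of the three voters would rank $d$ above $c$ or above $c'$. Some voter ranks a member of $Z$ above $d$, so $c$ or $c'$ would be cheap. The problem therefore splits into three independent problems, one for each type.

For type $i$, scan the ranking of voter $i$ from the top. At each cheap rival with $a_d=2$ that serves some pending rival of type $i$, decide whether to open it. For each of the two voters $k\ne i$, remember the $\succ_k$-highest hub $d$ opened in this scan with $d\succ_kw$, if there is one. By (5), these two hubs determine whether a pending rival of type $i$ is served when the scan reaches it.

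Dynamic programming over these $O(m^2)$ states finds the fewest hubs, or detects infeasibility, in time $O(m^3)$. There are $O(m^3)$ choices of $Z$.

**Part 2.** In this part and the next, membership in APX follows from Theorem 5. For some $\varepsilon_0>0$, it is NP-hard to estimate the vertex cover number of a cubic graph within $1+\varepsilon_0$ (Alimonti and Kann 2000; Chlebík and Chlebíková 2006). Components isomorphic to $K_4$ can be solved separately. By Brooks' theorem, the rest can be 3-coloured in polynomial time (Lovász 1975).

Add $n$ isolated vertices, and view each vertex as the set of its incident edges. Let $I_1,I_2,I_3$ be the colour classes, each in a fixed order, and let a bar denote reversal. Take the lists

$$L_1=I_1I_2I_3,\qquad L_2=\bar I_3\bar I_2,\qquad L_3=\bar I_3\bar I_1,\qquad L_4=I_2I_1 .$$

Every vertex occurs in exactly three lists, including $L_1$. For an edge $x$ and a vertex $S$ not on it, the table gives a list that satisfies condition (b).

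| Class of $S$ | $x$ joins $I_1,I_2$ | $x$ joins $I_1,I_3$ | $x$ joins $I_2,I_3$ |
|---|---|---|---|
| $I_1$ | $L_3$ or $L_4$ | $L_3$ or $L_4$ | $L_3$ |
| $I_2$ | $L_1$ or $L_2$ | $L_2$ | $L_2$ or $L_4$ |
| $I_3$ | $L_1$ | $L_1$ or $L_2$ | $L_1$ or $L_3$ |

In each list named, every endpoint of $x$ outside the class of $S$ is absent or precedes $S$. When an endpoint lies in the class of $S$, the two lists named order that class in opposite ways, so one of them puts this endpoint before $S$.

We thus have a 3-encoding with four lists. For $n\ge4$, Lemma 9 gives $\mathrm{opt}=\omega\tau+3p+q+n$ with $1\le\omega\le n$. Since the original graph is cubic, $p\le3\tau$ and $q\le2\tau+n$. Hence $\mathrm{opt}\le(3n+11)\tau$. An estimate of $\mathrm{opt}$ within $1+\varepsilon_0/(3n+11)$ would therefore give an estimate of $\tau$ within $1+\varepsilon_0$.

**Part 3.** Take as rivals the $q$ vertices and $p$ edges of a cubic graph. For each vertex $S$ and edge $x$, put $\mu(w,S)=n$ and $\mu(w,x)=0$. Let $\mu(S,x)$ be 1 if $S$ is an endpoint of $x$, and 0 otherwise. Between any two vertices, make both weights positive, which is possible since $n\ge2$. The weights between edges are arbitrary.

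An edge is served only by its endpoints, at cost 1. A vertex hub costs $n-1$ to open and serves every vertex at cost 1. So $w$ is a winner, and $\mathrm{opt}=(n-1)\tau+p+q\le(n+4)\tau$. We conclude as in Part 2. ∎
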